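# Optimality of an adaptive method with memory, up to an additive constant, and its smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Torkashvand's adaptive two-step method with memory uses three function values per iteration and interpolates all earlier values to reach order eight. We determine, up to an additive constant, how many evaluations any other method can save over it. Let $f$ range over the functions on $[-1,1]$ with $|f(0)|\le 1/4$, $1/2\le f'\le 2$ and $|f^{(r)}|\le r!A_r^r$, where $3\le A_2\le A_3\le\cdots\le\infty$ and $A_2$ is finite. We give an explicit formula for the least number of exact function values needed to find the root to accuracy $\varepsilon$, with an additive error bounded in terms of $A_2$ alone. The lower bound holds for randomized methods with unlimited memory that know every $A_r$. The adaptive method, started by a number of bisection steps that depends only on $A_2$, attains the formula without knowing the other bounds. Consequently, an error $\exp(-c\,8^k)$ after $3k$ evaluations is attainable throughout the class if and only if $\sum_r 2^{-r}\log\log A_r<\infty$.

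**Keywords.** Nonlinear equations, Adaptive methods with memory, Lower bound, Efficiency index, Denjoy–Carleman class.

**2010 Mathematics Subject Classification.** 65H05, 65Y20, 41A25, 26E10.

## 1. Introduction

Methods with memory approximate a simple root $\alpha$ of $f(x)=0$ by reusing function values from earlier iterations. Traub [8] showed that interpolation at the last $r\ge2$ points gives the order $\rho_r\in(1,2)$ defined by

$$\rho_r^{-1}+\rho_r^{-2}+\cdots+\rho_r^{-r}=1. \tag{1.1}$$

These numbers increase from $\rho_2=(1+\sqrt5)/2$ to $\rho_\infty:=2$. Larkin [4] reached order two by rational interpolation at all previous points. Starting from a sixth-order method of Lotfi et al. [5], Torkashvand [7, Eq. (3.1)] proposed the following adaptive method, which we call AM:

$$\begin{cases}
\lambda_k=-\dfrac1{N_{3k}'(x_k)},\quad \gamma_k=-\dfrac{N_{3k+1}''(w_k)}{2N_{3k+1}'(w_k)},\quad \beta_k=\dfrac{N_{3k+2}'''(y_k)}6, & k\ge1,\\[2mm]
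w_k=x_k+\lambda_kf(x_k),\quad y_k=x_k-\dfrac{f(x_k)}{f[x_k,w_k]+\gamma_kf(w_k)},& k\ge0,\\[2mm]
x_{k+1}=y_k-\dfrac{f(y_k)}{Q_k'(y_k)+\beta_k(y_k-x_k)(y_k-w_k)},& k\ge0.
\end{cases}\tag{1.2}$$

Here $x_0$, $\lambda_0\neq0$, $\gamma_0$ and $\beta_0$ are given. We number the nodes $x_0,w_0,y_0,x_1,\dots$ as $z_0,z_1,z_2,z_3,\dots$, so that $z_n$ costs $n$ evaluations. The polynomial $N_n$ interpolates $f$ at $z_0,\dots,z_n$, and $Q_k$ interpolates $f$ at $x_k,w_k,y_k$. The order obtained in [7] is eight, which corresponds to the efficiency index two.

This index cannot be raised. Brent, Winograd and Wolfe [1] proved that a locally convergent scheme using function values has order at most two per evaluation. Without memory, the bound $2^{n-1}$ for $n$ evaluations was conjectured by Kung and Traub [3] and recently proved by Colbrook [2].

The order, however, determines the number of evaluations only up to a factor $1+o(1)$. Moreover, the error relations in [7] for the $k$-th iteration contain derivatives of order about $3k$ in their implied constants. Thus the speed of AM depends on the growth of all the derivatives of $f$, and a method designed for a known growth might save an unbounded number of evaluations. In this work we show that no such saving is possible.

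A *weight* is a sequence $A=(A_r)_{r\ge2}$ with $3\le A_2\le A_3\le\cdots\le\infty$ and $A_2<\infty$. Let $\mathcal F(A)$ consist of the functions on $I=[-1,1]$ such that

$$|f(0)|\le\tfrac14,\qquad \tfrac12\le f'\le2,\qquad f\in C^r(I)\ \text{ and }\ |f^{(r)}|\le r!A_r^r\ \text{ whenever }A_r<\infty. \tag{1.3}$$

Each of them has one root, and $|\alpha|\le1/2$. These classes cover finite smoothness as well as analytic, Gevrey and more general Denjoy–Carleman regularity. Near a simple root, every $C^2$ function belongs to one of them after rescaling. With natural logarithms and $0<\varepsilon\le1/3$, put

$$J_A(\varepsilon)=\log_2\log\frac1\varepsilon+\sum_{r=3}^\infty b_r\log\log\min\Big\{A_r,\frac1\varepsilon\Big\},\qquad b_r=\frac1{\log\rho_{r-1}}-\frac1{\log\rho_r}. \tag{1.4}$$

We prove that every method based on function values needs at least $J_A(\varepsilon)-17$ of them to guarantee accuracy $\varepsilon$ on $\mathcal F(A)$. We also prove that AM has this accuracy for all $n\ge J_A(\varepsilon)+4$, provided it starts within a distance of the root that depends only on $A_2$ and its initial parameters. Since $b_r$ is comparable to $2^{-r}$, the threshold stated in the abstract follows.

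The closest earlier result that we know is due to Wang, Chen and Xia [10]. They consider monotone concave functions, with a value and a supergradient at each query. They find the minimax error for every Hölder exponent $1<s\le4$ and attain it by one method that does not know $s$. Novak, Ritter and Woźniakowski [6] showed that the average cost of zero finding under a conditional $r$-folded Wiener measure has order $\log\log(1/\varepsilon)$. Both works concern a fixed finite smoothness. Here the smoothness that matters can increase indefinitely during the iteration, and the additive constants are uniform in $A_3,A_4,\dots$.

We use several existing ideas. Perturbations that vanish at earlier nodes appear in [1], and Gaussian measures serve for lower bounds in [6, 9]. Interpolating the Taylor remainder at the root is also the starting point of the error estimate in [10].

Section 2 has two parts. The first constructs comparison sequences, and the second bounds the error of AM. Section 3 contains the lower bound and the main theorem. In Section 4 we derive the smoothness threshold and compare particular classes. Section 5 concludes the paper.

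## 2. The Adaptive Method under Derivative Bounds

### 2.1. Comparison Sequences

We write $\mu_r=\log\log A_r$ and $t_\varepsilon=\log\log(1/\varepsilon)$. Equation (1.1) gives $2-\rho_r=\rho_r^{-r}\le\rho_2^{-r}$. Hence $(\rho_r/2)^r\to1$ and $2-\rho_r\sim2^{-r}$. It follows that

$$B_r:=\sum_{j>r}b_j=\frac1{\log\rho_r}-\frac1{\log2}\sim c_02^{-r},\qquad 0<b_r\sim c_02^{-r},\qquad c_0=\frac1{2\log^22}. \tag{2.1}$$

We have $B_2<0.64$, and $B_r\le\rho_3^{-r-1}/(\log2\,\log\rho_3)$ for $r\ge3$. Therefore

$$\sum_{r\ge3}rb_r=3B_2+\sum_{r\ge3}B_r<3. \tag{2.2}$$

Given thresholds $0\le\tau_3\le\tau_4\le\cdots\le\infty$, define for $t\ge0$

$$r(t)=\sup\big(\{2\}\cup\{r\ge3:\tau_r\le t\}\big),\qquad G(t)=\int_0^t\frac{ds}{\log\rho_{r(s)}}=\frac t{\log2}+\sum_{r\ge3}b_r\min\{\tau_r,t\}. \tag{2.3}$$

The last equality holds because $1/\log\rho_{r(s)}=1/\log2+\sum_{r:\tau_r>s}b_r$. If $\tau_r=\mu_r$, then $G(t_\varepsilon)=J_A(\varepsilon)$.

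The next lemma is used for both the upper and the lower bound.

**Lemma 2.1.** *Let $u_0\ge1$, $r_n=r(\log u_n)$ and $u_{n+1}=\rho_{r_n}u_n$. Let $\Sigma_n$ be the sum of the last $\min\{r_n,n+1\}$ terms of $u_0,\dots,u_n$. Then:*

*(i) $n-1\le G(\log u_n)-G(\log u_0)\le n$;*

*(ii) $\Sigma_n\ge u_{n+1}$ whenever $r_n\le n+1$;*

*(iii) $\Sigma_n\le(1+\nu_n)u_{n+1}$ for some numbers $\nu_n\ge0$ with $\sum_n\nu_n\le3/2$.*

*Proof.* The numbers $\ell_n=\log\rho_{r_n}$ are nondecreasing and lie in $[\log\rho_2,\log2]$. By (2.3), the increment of $G$ from $\log u_n$ to $\log u_{n+1}$ lies between $\ell_n/\ell_{n+1}$ and $1$. Also

$$\sum_n\Big(1-\frac{\ell_n}{\ell_{n+1}}\Big)\le\frac{\log(2/\rho_2)}{\log\rho_2}<1.$$

This proves (i).

For $1\le j\le n+1$ we have $u_{n+1-j}/u_{n+1}=\exp(-\ell_n-\cdots-\ell_{n+1-j})$. Since $e^{-a}-e^{-b}\le e^{-a}(b-a)$, we get

$$\rho_{r_n}^{-j}\le\frac{u_{n+1-j}}{u_{n+1}}\le\rho_{r_n}^{-j}+\rho_2^{-j}\sum_{i=1}^{j-1}(\ell_n-\ell_{n-i}).$$

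Summing over $j$ and using (1.1) gives (ii), and also the inequality in (iii) with

$$\nu_n=\sum_{j=2}^{n+1}\rho_2^{-j}\sum_{i=1}^{j-1}(\ell_n-\ell_{n-i}).$$

By telescoping, $\sum_{n\ge i}(\ell_n-\ell_{n-i})\le i\log(2/\rho_2)$. Hence

$$\sum_n\nu_n\le\log\frac2{\rho_2}\,\sum_{j\ge2}\binom j2\rho_2^{-j}=\rho_2^4\log\frac2{\rho_2}<\frac32.\qquad\square$$

### 2.2. Convergence Analysis

The upper bound needs smoothness only at the root. We assume that there are real numbers $a_j$, with $1/2\le a_1\le2$, such that

$$\Big|f(\alpha+t)-\sum_{j=1}^{r-1}a_jt^j\Big|\le(A_r|t|)^r\qquad\text{for }|t|\le\tfrac12\text{ and all }r\ge2\text{ with }A_r<\infty. \tag{2.4}$$

By Taylor's theorem, every $f\in\mathcal F(A)$ satisfies (2.4). Letting $t\to0$ in the inequalities of orders $j$ and $j+1$ shows that $|a_j|\le A_j^j$ whenever $j\ge2$ and $A_{j+1}<\infty$.

In this subsection we translate so that $\alpha=0$, and we assume $|x_0|\le\delta$. The constants $C$, the constants in $O(\cdot)$ and the required smallness of $\delta$ depend only on $A_2,\lambda_0,\gamma_0,\beta_0$. In particular, they do not depend on $n$ or $r$. If a node equals the root, we stop and set all later nodes equal to it. The estimates below concern the steps taken before this happens.

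Let $\zeta_0,\zeta_1$ be $z_0,z_1$ arranged so that $|\zeta_0|\ge|\zeta_1|$. Put $\zeta_i=z_i$ for $i\ge2$, and $d_i=|\zeta_i|$. We call $z_0,\dots,z_n$ *separated* if

$$|\zeta_0-\zeta_1|\ge\frac{|\lambda_0|}{4+12|\lambda_0|}\,d_0,\qquad 0<d_{i+1}\le\frac{d_i}2\quad(1\le i<n). \tag{2.5}$$

For fixed $n$, we write $\Pi_q=d_nd_{n-1}\cdots d_{n-q+1}$.

The following lemma shows that interpolation at more nodes than the smoothness justifies loses only a constant factor.

**Lemma 2.2.** *Let $z_0,\dots,z_n$ be separated, with $n\ge2$. Let $2\le r\le n+1$, and suppose that $|R(t)|\le M|t|^r$ at the nodes. If $P$ interpolates $R$ at $\zeta_m,\dots,\zeta_n$, where $0\le m\le n$, then*

$$\Pi_q\,|P^{(q)}(z_n)|\le CM\,\Pi_r,\qquad q=1,2,3. \tag{2.6}$$

*Proof.* For $i<j$, the ratio $|\zeta_i-\zeta_j|/d_i$ differs from $1$ by at most $d_j/d_i$. Thus, by (2.5), for fixed $i$ every product of the ratios $|\zeta_i-\zeta_j|/\max\{d_i,d_j\}$ over distinct indices $j\ne i$ lies in $[1/C,C]$.

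Let $L_i$ be the Lagrange basis polynomials, with indices in $\{m,\dots,n\}$. If $V$ runs over the $q$-element sets of indices other than $i$, then

$$|L_i^{(q)}(z_n)|\le q!\sum_V\frac{\prod_{j\notin V\cup\{i\}}|z_n-\zeta_j|}{\prod_{j\ne i}|\zeta_i-\zeta_j|}\le C\Big(\prod_{j>i}\frac{d_j}{d_i}\Big)\sum_V\prod_{j\in V}\frac1{d_j}.$$

Since $\sum_{j\le l}1/d_j\le3/d_l$, the last sum is at most $3^q/\Pi_q$. Hence

$$\Pi_q|P^{(q)}(z_n)|\le CM\sum_{i=0}^nW_i,\qquad W_i=d_i^r\prod_{j=i+1}^n\frac{d_j}{d_i}.$$

Now $W_{n-r+1}=\Pi_r$ and $W_{i+1}/W_i=(d_{i+1}/d_i)^{r-n+i}$. As $i$ moves away from $n-r+1$ in either direction, $W_i$ never increases. It is at least halved at every step, except possibly between $0$ and $1$ and between $n-r$ and $n-r+1$. Therefore $\sum_iW_i\le5\Pi_r$. □

**Lemma 2.3.** *Let $f$ satisfy (2.4), and let $\delta$ be sufficiently small. Then AM is well defined and its nodes are separated. For $n\ge3$ and $2\le r\le n+1$ with $A_r<\infty$,*

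$$d_{n+1}\le CA_r^r\big(\Pi_r+d_n^2+d_nd_{n-1}^2+d_nd_{n-1}d_{n-2}^2\big). \tag{2.7}$$

*Proof.* We omit the index $k$ from $x_k,w_k,y_k$. For a function $g$ with $g(0)=0$, we shall use the identity

$$x\,g[x,w]-g(x)=xw\,g[x,w,0]=\frac{xg(w)-wg(x)}{w-x}. \tag{2.8}$$

*The first iteration.* We have $f(t)=a_1t+O(t^2)$, so $1/4\le f(x)/x\le3$ for small $\delta$. Hence $d_0\le(1+3|\lambda_0|)|x|\le1/3$ and $|w-x|\ge|\lambda_0x|/4$. This gives the first inequality in (2.5).

The denominator defining $y$ is $a_1+O(d_0)$. By (2.8), $xf[x,w]-f(x)+\gamma_0xf(w)=O(d_0d_1)$. Thus $d_2\le Cd_0d_1\le d_1/2$.

Lemma 2.2 with $n=r=2$, applied to $f(t)-a_1t$, gives $Q_0'(y)=a_1+O(d_1)$. The denominator defining $x_1$ is therefore $a_1+O(d_1)$, and $d_3\le Cd_1d_2\le d_2/2$.

*Estimates common to the later steps.* Suppose that $n\ge3$ and that $z_0,\dots,z_n$ are separated. Put $M=A_r^r$ and write $f=T+R$, where $T(t)=\sum_{j=1}^{r-1}a_jt^j$. Then $|R(t)|\le M|t|^r$. Since $|a_j|\le M$ for $j<r$,

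$$|T^{(q)}(t)|\le CM\qquad(|t|\le\tfrac12,\ q\le4). \tag{2.9}$$

As $\deg T\le n$, we have $N_n=T+P$, where $P$ interpolates $R$. By (2.6) and (2.9),

$$E:=z_nN_n'(z_n)-f(z_n)=\big(z_nT'(z_n)-T(z_n)\big)+z_nP'(z_n)-R(z_n)=O\big(M(\Pi_r+d_n^2)\big). \tag{2.10}$$

In the decomposition with $r=2$ we have $T(t)=a_1t$, and (2.6) gives

$$N_n'(z_n)=a_1+O(d_{n-1}),\qquad N_n''(z_n)=O(1),\qquad N_n'''(z_n)=O(1/d_{n-2}). \tag{2.11}$$

In particular, $N_n'(z_n)\ge1/4$.

*Step $n=3k$.* Here $z_{n+1}=E/N_n'(z_n)$, so (2.7) follows from (2.10).

*Step $n=3k+1$.* Here $x=z_{n-1}$ and $w=z_n$. By (2.11), $\gamma_k=O(1)$. Hence the denominator $D=f[x,w]+\gamma_kf(w)$ equals $a_1+O(d_{n-1})$ and is at least $1/4$. From (2.8) and the definition of $\gamma_k$,

$$z_{n+1}D=xw\big(T[x,w,0]-\tfrac12T''(w)\big)+xw\,R[x,w,0]-\tfrac12xw\,P''(w)-\gamma_kxE.$$

The first term is $O(Md_nd_{n-1}^2)$ by (2.9). By (2.8), the second has modulus at most $4Md_nd_{n-1}^{r-1}\le4M\Pi_r$. The last two are bounded by (2.6) and (2.10). This gives (2.7).

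*Step $n=3k+2$.* Here $x=z_{n-2}$, $w=z_{n-1}$ and $y=z_n$. Let $D=Q_k'(y)+\beta_k(y-x)(y-w)$. Lemma 2.2 with $r=2$ and $m=n-2$, together with (2.11), gives $D=a_1+O(d_{n-1})\ge1/4$.

Let $\widetilde P$ interpolate $R$ at $x,w,y$. The interpolation remainder formula gives

$$Q_k'(y)=T'(y)-T[x,w,y,y](y-x)(y-w)+\widetilde P'(y).$$

Consequently,

$$\begin{aligned}z_{n+1}D={}&\big(yT'(y)-T(y)\big)+\big(y\widetilde P'(y)-R(y)\big)\\&+y(y-x)(y-w)\big(\tfrac16T'''(y)-T[x,w,y,y]\big)+\tfrac16y(y-x)(y-w)P'''(y).\end{aligned}$$

By (2.6) and (2.9), these four terms are $O(Md_n^2)$, $O(M\Pi_r)$, $O(Md_nd_{n-1}d_{n-2}^2)$ and $O(M\Pi_r)$. Thus (2.7) holds.

Finally, (2.7) with $r=2$ gives $d_{n+1}\le Cd_nd_{n-1}\le d_n/2$. So separation is preserved, and the induction is complete. □

**Theorem 2.4.** *There is $\delta>0$, depending only on $A_2$, $\lambda_0\neq0$, $\gamma_0$ and $\beta_0$, with the following property. If $f$ satisfies (2.4) for a weight $A$ and $|x_0-\alpha|\le\delta$, then AM is well defined and*

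$$|z_n-\alpha|\le\varepsilon\qquad\text{whenever }0<\varepsilon\le\tfrac13\text{ and }n\ge J_A(\varepsilon)+4. \tag{2.12}$$

*Proof.* Apply Lemma 2.1 with $\tau_r=\mu_r+r$ and $u_0=1$. Since $\log u_n\le n$, we have $r_n\le\max\{2,n\}$ and $A_{r_n}<\infty$.

Let $h_r=\log(4CA_r^r)$, with $C\ge1$ taken from (2.7). Then $h_r=O(r\log A_r)$. If $r_n=r\ge3$, then $u_n\ge e^r\log A_r$. Because $u_{n+1}\ge\rho_2u_n$, we obtain

$$\sum_{n\ge0}\frac{h_{r_n}}{u_{n+1}}\le2h_2+2\sum_{r\ge3,\ A_r<\infty}\frac{h_r}{e^r\log A_r}\le H,$$

where $H$ depends only on $A_2,\lambda_0,\gamma_0,\beta_0$.

Put $v_n=\log(1/d_n)$ and $\theta_n=1+\sum_{i\ge n}h_{r_i}/u_{i+1}$. We claim that $v_n\ge\theta_nu_n$. For $n\le3$, it suffices to take $\delta$ so small that $v_0\ge8(1+H)$.

Suppose that the claim holds up to some $n\ge3$. The sequence $\theta_i$ decreases, so (2.7) with $r=r_n$ gives

$$v_{n+1}\ge\theta_n\min\{\Sigma_n,\ 2u_n,\ u_n+2u_{n-1},\ u_n+u_{n-1}+2u_{n-2}\}-h_{r_n}.$$

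The minimum is at least $u_{n+1}$, by Lemma 2.1(ii) and the inequalities $u_{i+1}\le2u_i$. Thus $v_{n+1}\ge\theta_nu_{n+1}-h_{r_n}=\theta_{n+1}u_{n+1}$. This proves the claim, and hence $d_n\le e^{-u_n}$.

If $n\ge J_A(\varepsilon)+4$, then Lemma 2.1(i), (2.2) and (2.3) give

$$G(\log u_n)\ge n-1\ge J_A(\varepsilon)+\sum_{r\ge3}rb_r\ge G(t_\varepsilon).$$

As $G$ is strictly increasing, $u_n\ge\log(1/\varepsilon)$. This proves (2.12). □

**Remark 2.5.** It is suggested in [7] that the method can be applied to non-smooth functions. Condition (2.4) gives one precise sense in which this is true. For example, $f(t)=t+e^{-1/|t|}\chi(t)$, with $f(0)=0$ and an arbitrary function $|\chi|\le1$, satisfies (2.4) with $A_r=r+1$. Such an $f$ can be discontinuous everywhere except at its root.

**Remark 2.6.** Most of the memory can be discarded. Suppose that in iteration $k\ge1$ the interpolants use only the current nodes and those of the preceding $m_k$ iterations. Assume that $m_k$ is nondecreasing, $1\le m_k\le k$ and $\sum_k8^{-m_k}<\infty$. One may take $m_k=\lceil\log_2(k+1)\rceil$. Then Theorem 2.4 holds with $4$ replaced by a constant depending only on $(m_k)$.

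Indeed, Lemma 2.2 allows these shorter windows, so (2.7) holds whenever the window contains at least $r$ nodes. Let $k_r$ be the least $k\ge1$ with $3m_k\ge r$, and repeat the last proof with $\tau_r=\mu_r+r+3k_r$. If $r_n=r\ge3$, then $n\ge3k_r$, so the window is long enough. The extra cost is $3\sum_rb_rk_r=3B_2+3\sum_kB_{3m_k}$, which is finite by (2.1).

## 3. A Lower Bound for Methods with Memory

By a *method* we mean a sequence of measurable rules

$$z_n=\phi_n\big(\omega,f(z_0),\dots,f(z_{n-1})\big)\in I,\qquad n=0,1,2,\dots, \tag{3.1}$$

where $\omega$ is a random seed independent of $f$. The rules may depend on $A$ and on the target accuracy. Neither storage nor arithmetic is restricted. An answer returned after $n$ evaluations is regarded as $z_n$. If a formula such as (1.2) is undefined or leaves $I$, we assign it the value $0$.

We construct one random function that is difficult for every method at every accuracy. For integers $m\ge1$ and $j\ge0$, let

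$$X_{m,j}(t)=\frac1{\sqrt{m2^j+1}}\sum_{l=0}^{m2^j}\big(\xi_{m,j,l}\cos lt+\xi'_{m,j,l}\sin lt\big),$$

where all the coefficients are independent standard normal variables. Put

$$p_j=\sup\big(\{2\}\cup\{r:A_r<2^j\}\big),\qquad s_{m,j}=\frac{e^{-3m}\,2^{-jp_j}}{8(j+1)^3},$$

with $s_{m,j}=0$ if $p_j=\infty$. Note that $p_0=2$. Define

$$X(t)=t+\sum_{m,j}s_{m,j}X_{m,j}(t). \tag{3.2}$$

Let $\Omega$ be the event that $\|X_{m,j}\|_\infty\le6m(j+1)$ for all $m,j$, where the norm is taken over $\mathbf R$. We use Bernstein's inequality [11]: a trigonometric polynomial $g$ of degree at most $D$ satisfies $\|g'\|_\infty\le D\|g\|_\infty$.

**Lemma 3.1.** *The series (3.2) almost surely converges uniformly. Moreover, $\mathbb P(\Omega)\ge1/2$, and $X\in\mathcal F(A)$ on $\Omega$.*

*Proof.* By Bernstein's inequality, $\|X_{m,j}\|_\infty$ is at most twice the maximum of $|X_{m,j}|$ over $7m2^j$ equally spaced points of a period. Each value of $X_{m,j}$ is standard normal. Hence

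$$\mathbb P\big(\|X_{m,j}\|_\infty>6m(j+1)\big)\le14m2^je^{-9m^2(j+1)^2/2}\le14m2^je^{-9(m+j)/2}.$$

These bounds sum to less than $1/2$. This gives $\mathbb P(\Omega)\ge1/2$, and the Borel–Cantelli lemma gives uniform convergence.

On $\Omega$, Bernstein's inequality and $m^r\le r!e^m$ give, for every $r\ge0$,

$$\sum_{m,j}s_{m,j}\|X_{m,j}^{(r)}\|_\infty\le\frac34\,r!\sum_{m\ge1}me^{-2m}\sum_{j:\,p_j<\infty}\frac{2^{j(r-p_j)}}{(j+1)^2}\le\frac{r!}4\sup_{j:\,p_j<\infty}2^{j(r-p_j)}.$$

If $r\le p_j$, then $2^{j(r-p_j)}\le1$, and this is always the case for $r\le2$. If $r>p_j$, then $2^j\le A_r$, so $2^{j(r-p_j)}\le A_r^r$. Thus $|X(0)|\le1/4$, $|X'-1|\le1/4$, and the remaining conditions in (1.3) hold. □

The next lemma limits how well a value of $X$ can be predicted from other values.

**Lemma 3.2.** *Fix $z_0,\dots,z_n\in I$ and real numbers $c_i$, and put $\Lambda g=g(z_n)-\sum_{i<n}c_ig(z_i)$. For every $j$ with $p_j<\infty$,*

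$$\sqrt{\operatorname{Var}(\Lambda X)}\ge\frac{e^{-6(n+1)}\,2^{-jp_j}}{(j+1)^3}\prod_{i<n}\min\{1,2^j|z_n-z_i|\}. \tag{3.3}$$

*Proof.* We may assume that $z_n\ne z_i$ for $i<n$. Let $K=2^j$ and $l_i=\min\{K,\lceil1/|z_n-z_i|\rceil\}$. Since $|z_n-z_i|\le2$,

$$\min\{1,K|z_n-z_i|\}\le l_i|z_n-z_i|\le2.$$

Consider the trigonometric polynomial

$$\psi(t)=\Big(\frac1{2K+1}\sum_{|l|\le K}\cos l(t-z_n)\Big)\prod_{i<n}\sin l_i(t-z_i).$$

It has degree at most $(n+1)K$ and vanishes at $z_0,\dots,z_{n-1}$. As $\sin x\ge x/e$ on $[0,2]$,

$$|\Lambda\psi|=|\psi(z_n)|\ge e^{-n}\prod_{i<n}\min\{1,K|z_n-z_i|\}. \tag{3.4}$$

The mean square of the first factor of $\psi$ over a period is $1/(2K+1)$, and the other factors are bounded by one. So the squares of the cosine and sine coefficients of $\psi$ sum to at most $2/(2K+1)$. The Cauchy–Schwarz inequality now gives

$$(\Lambda\psi)^2\le\frac{2\big((n+1)K+1\big)}{2K+1}\operatorname{Var}(\Lambda X_{n+1,j})\le(n+2)\operatorname{Var}(\Lambda X_{n+1,j}). \tag{3.5}$$

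By independence, $\operatorname{Var}(\Lambda X)\ge s_{n+1,j}^2\operatorname{Var}(\Lambda X_{n+1,j})$. Combining this with (3.4), (3.5) and $e^{-4n-3}/(8\sqrt{n+2})\ge e^{-6(n+1)}$ proves (3.3). □

Let $F$ be a random function with the law of $X$ conditioned on $\Omega$. It takes values in $\mathcal F(A)$, and its law depends only on $A$. Since $\mathcal F(A)$ is convex, the functions in the next theorem also belong to $\mathcal F(A)$. For small $\eta$, the theorem places difficult functions near any given member of the class.

**Theorem 3.3.** *Let $A$ be a weight, $f_0\in\mathcal F(A)$, $0<\eta\le1$ and $\kappa\ge1$. Apply any method (3.1) to $f=(1-\eta)f_0+\eta F$. With probability at least $1-e^{-\kappa}/\eta$, the following holds simultaneously for all $n\ge0$ and $0<\varepsilon\le1/3$:*

$$|z_n-\alpha|\le\varepsilon\quad\Longrightarrow\quad n\ge J_A(\varepsilon)-17-3\log\kappa. \tag{3.6}$$

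*Proof.* We run the method on the Gaussian process $f=(1-\eta)f_0+\eta X$ and condition on $\Omega$ at the end.

*Step 1: the comparison sequence.* Apply Lemma 2.1 with $\tau_r=\mu_r$ and $u_0=e^8\kappa$. Let $\nu_n'=(n+2)\rho_2^{-n-1}/6$, so that $\sum_{n\ge0}\nu_n'=(\rho_2^4-1)/6<1$. Define

$$\vartheta_n=\prod_{i\ge n}(1+\nu_i+\nu_i')^{-1},\qquad U_n=\vartheta_nu_n.$$

The numbers $\vartheta_n$ increase and lie in $[e^{-5/2},1]$. Let $S_n$ be the sum of the last $\min\{r_n,n+1\}$ terms of $U_0,\dots,U_n$, and let $S_{-1}=0$. By Lemma 2.1(iii),

$$U_{n+1}=\vartheta_n(1+\nu_n+\nu_n')u_{n+1}\ge S_n+\tfrac16e^{11/2}\kappa(n+2).$$

Also $U_0\ge e^{11/2}\kappa$. Hence

$$U_n\ge S_{n-1}+40\kappa(n+1)\qquad(n\ge0). \tag{3.7}$$

In particular, $U_{n+1}\ge U_n+1$.

*Step 2: the conditional variance.* Condition on $\omega$ and $f(z_0),\dots,f(z_{n-1})$. This determines $z_0,\dots,z_n$. The value $f(z_n)$ is then normal with variance

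$$\sigma_n^2=\eta^2\min_{(c_i)}\operatorname{Var}(\Lambda X),$$

where the right side is computed with the nodes held fixed. This standard property of adaptive Gaussian information [9] follows by induction on $n$. Conditioning a Gaussian process on its value at a known point leaves a Gaussian process whose covariance does not depend on the observed value.

Call $z_n$ *new* if $|z_n-z_i|\ge e^{-U_i}$ for all $i<n$. We claim that a new node satisfies

$$\sigma_n\ge\eta\,e^{-6(n+1)}(2u_n)^{-3}e^{-S_{n-1}}. \tag{3.8}$$

If $n=0$ or $r_{n-1}\ge n$, this follows from (3.3) with $j=0$. Otherwise, put $r=r_{n-1}$ and choose an integer $j$ with

$$U_{n-r-1}\le j\log2\le U_{n-r}.$$

By the definition of $r_{n-1}$, we have $\log A_{r+1}>u_{n-1}\ge j\log2$. Thus $p_j\le r$. In (3.3), the factors with $i<n-r$ equal one, and each of the other $r$ factors is at least $2^je^{-U_i}$. Their product is at least $2^{jr}e^{-S_{n-1}}$. Since $j+1\le2u_n$, we obtain (3.8).

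*Step 3: small residuals are unlikely.* Let $\mathcal E_n$ be the event that $z_n$ is new and $|f(z_n)|<4e^{-U_n}$. Whether $z_n$ is new is determined by the conditioning in Step 2, and the conditional density of $f(z_n)$ is then at most $1/(2\sigma_n)$. Using (3.7), (3.8) and $2u_n\le2^{n+1}e^8\kappa$, we get

$$\mathbb P(\mathcal E_n)\le\frac{4e^{24}\kappa^3}\eta\big(8e^{6-40\kappa}\big)^{n+1}.$$

Therefore

$$\mathbb P\Big(\bigcup_n\mathcal E_n\,\Big|\,\Omega\Big)\le2\sum_n\mathbb P(\mathcal E_n)\le\frac{128\,\kappa^3e^{30-40\kappa}}\eta\le\frac{e^{-\kappa}}\eta.$$

*Step 4: the error bound.* Suppose that $\Omega$ occurs and that no $\mathcal E_n$ occurs. We show by induction that $|f(z_n)|\ge4e^{-U_n}$ for all $n$. This is immediate for a new node, and $z_0$ is new. For any other node there is $i<n$ with $|z_n-z_i|<e^{-U_i}$. Since $|f'|\le2$,

$$|f(z_n)|\ge4e^{-U_i}-2e^{-U_i}\ge4e^{-U_n}.$$

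It follows that $|z_n-\alpha|\ge2e^{-U_n}>e^{-u_n}$ for all $n$. If $|z_n-\alpha|\le\varepsilon$, then $t_\varepsilon<\log u_n$. By Lemma 2.1(i),

$$J_A(\varepsilon)=G(t_\varepsilon)\le n+G(\log u_0)\le n+\frac{8+\log\kappa}{\log\rho_2}\le n+17+3\log\kappa.\qquad\square$$

We can now state the main theorem. Let $n_A(\varepsilon)$ be the least $n$ for which some deterministic method satisfies $|z_n-\alpha|\le\varepsilon$ for every $f\in\mathcal F(A)$. Define $n_A^{\rm ran}(\varepsilon)$ in the same way for randomized methods, requiring success with probability at least $1/2$ for each $f$.

**Theorem 3.4.** *For every weight $A$ and every $0<\varepsilon\le1/3$,*

$$J_A(\varepsilon)-17\le n_A^{\rm ran}(\varepsilon)\le n_A(\varepsilon)\le J_A(\varepsilon)+C(A_2), \tag{3.9}$$

*where $C(A_2)$ depends only on $A_2$. The upper bound is achieved by AM with $\lambda_0=\gamma_0=\beta_0=0.1$, preceded by a number of bisection steps that depends only on $A_2$. This procedure uses neither $\varepsilon$ nor $A_3,A_4,\dots$ to choose its nodes.*

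*Proof.* Take $\eta=\kappa=1$ in Theorem 3.3. If $n<J_A(\varepsilon)-17$, any method succeeds on $F$ with probability at most $e^{-1}<1/2$. By Fubini's theorem, it cannot succeed with probability at least $1/2$ on every member of $\mathcal F(A)$. This proves the lower bound.

For the upper bound, take $\delta$ from Theorem 2.4. After $\lceil\log_2(1/\delta)\rceil$ bisections of $[-1/2,1/2]$, we have a point within $\delta$ of the root. Start AM there and apply (2.12). □

## 4. Consequences and comparisons

As usual, R-order at least eight means that for every $1<p<8$ one has $|x_k-\alpha|\le\exp(-p^k)$ for all large $k$. An error equation $e_{k+1}=O(e_k^8)$ for a convergent iteration gives the stronger bound $\exp(-c\,8^k)$. We now determine exactly when this stronger bound is possible with three function values per iteration.

**Theorem 4.1.** *Let $A$ be a weight, and consider the condition*

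$$\sum_{r\ge3}\frac{\log\log A_r}{2^r}<\infty. \tag{4.1}$$

*(i) If (4.1) holds, there is $c=c(A)>0$ such that, for every $f\in\mathcal F(A)$ and $|x_0-\alpha|\le\delta$ with $\delta$ as in Theorem 2.4, AM satisfies $|x_k-\alpha|\le\exp(-c\,8^k)$ for all large $k$.*

*(ii) If (4.1) fails, then every method (3.1), applied to $F\in\mathcal F(A)$, almost surely satisfies*

$$2^{-n}\log\frac1{|z_n-\alpha|}\longrightarrow0.$$

*Proof.* By (2.1), condition (4.1) is equivalent to $b:=\sum_rb_r\mu_r<\infty$. For $c>0$ and large $n$, put $\varepsilon_n=\exp(-c2^n)$. Then

$$J_A(\varepsilon_n)-n=\log_2c+\sum_{r\ge3}b_r\min\{\mu_r,\log(c2^n)\}. \tag{4.2}$$

If $b<\infty$, take $c=2^{-4-b}$. The right side of (4.2) is at most $-4$, so Theorem 2.4 gives $|z_n-\alpha|\le\varepsilon_n$. Taking $n=3k$ proves (i).

If $b=\infty$, the right side of (4.2) tends to infinity for every $c>0$. By Theorem 3.3, almost surely (3.6) holds for some integer $\kappa$. On this event, for every $c>0$ we have $|z_n-\alpha|>\varepsilon_n$ for all large $n$. Since also $|z_n-\alpha|\le2$, this proves (ii). □

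For $C^\infty$ functions AM keeps R-order at least eight, but every method can be forced to approach this order arbitrarily slowly.

**Theorem 4.2.** *(i) If all $A_r$ are finite, then AM has R-order at least eight under the assumptions of Theorem 2.4.*

*(ii) For every nonnegative sequence $g_n=o(n)$ there is a weight with all $A_r$ finite such that every method (3.1), applied to $F\in C^\infty(I)$, almost surely satisfies $|z_n-\alpha|>\exp(-2^{n-g_n})$ for all large $n$.*

*Proof.* If all $A_r$ are finite, dominated convergence in (1.4) gives $J_A(\varepsilon)\sim\log_2\log(1/\varepsilon)$. For $1<p<8$, it follows that $J_A(\exp(-p^k))+4\le3k$ for large $k$. Theorem 2.4 now gives (i).

For (ii), choose integers $1\le n_3<n_4<\cdots$ such that $g_n+\sqrt n\le b_{r+1}n/3$ for all $n\ge n_r$. Put $A_2=3$ and $A_r=\exp(\exp n_r)$ for $r\ge3$. Let $\varepsilon_n=\exp(-2^{n-g_n})$, so that $t_{\varepsilon_n}\ge n/3$ for large $n$. If $n_r\le n<n_{r+1}$, we keep only the term with index $r+1$ in the sum (1.4) and obtain

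$$J_A(\varepsilon_n)\ge n-g_n+b_{r+1}n/3\ge n+\sqrt n.$$

Almost surely (3.6) holds for some $\kappa$, and then $|z_n-\alpha|\le\varepsilon_n$ is impossible for large $n$. □

The tables below are obtained from (1.1), (1.4) and (2.1). Table 1 concerns finite smoothness, that is, $A_r<\infty=A_{r+1}$. In this case $J_A(\varepsilon)=t_\varepsilon/\log\rho_r+O(1)$. Hence the best order that can be guaranteed with three evaluations per iteration is $\rho_r^3$, and AM attains it without being given $r$.

**Table 1.** Optimal orders under finite smoothness, and the coefficients in (1.4)

| $r$ | Efficiency index $\rho_r$ | Order $\rho_r^3$ | $b_r$ |
|---|---|---|---|
| 2 | 1.618 | 4.236 | – |
| 3 | 1.839 | 6.222 | 0.437 |
| 4 | 1.928 | 7.162 | 0.117 |
| 5 | 1.966 | 7.598 | 0.044 |
| 6 | 1.984 | 7.805 | 0.019 |

Table 2 concerns classes of $C^\infty$ functions, with $L=\log_2\log(1/\varepsilon)\to\infty$. The optimal efficiency index is two in every row, although the costs differ by unbounded amounts. Each entry follows from Theorem 3.4 by splitting the sum in (1.4) at the first $r$ with $A_r\ge1/\varepsilon$.

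**Table 2.** Evaluations needed beyond $L$, where $c_0=1/(2\log^22)$

| Weight for large $r$ | $n_A(\varepsilon)-L$ | Error $\exp(-c\,8^k)$ attainable |
|---|---|---|
| $A_r$ constant (analytic) | $O(1)$ | yes |
| $A_r=r^a$, $a>0$ (Gevrey) | $O(1)$ | yes |
| $\log\log A_r=2^r/r^2$ | $O(1)$ | yes |
| $\log\log A_r=2^r/r$ | $\sim c_0\log\log L$ | no |
| $\log\log A_r=2^r$ | $\sim c_0\log_2L$ | no |
| $\log\log A_r=q^r$, $q>2$ | $\Theta\big(L^{1-\log_q2}\big)$ | no |

## 5. Concluding Remarks

Formula (1.4) gives the number of function values needed to solve an equation from $\mathcal F(A)$, up to an additive constant that depends only on the bound for the second derivative. In the worst case over the class, randomization, unlimited memory and knowledge of all the higher derivative bounds together save only a bounded number of evaluations over Torkashvand's method started by bisection. A memory of logarithmically many iterations already suffices for this optimality. The error $\exp(-c\,8^k)$ is attainable throughout the class exactly under condition (4.1).

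These results concern real scalar equations and exact function values, and they count evaluations only. We have not optimized the additive constants. Functions with a corner at the root, or with less than second-order smoothness there, are not covered.
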